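# How Much Can Memory Improve Linear Graph Diffusion? Sharp Limits on the Denoising Gain of FROND

Claude

*Autonomous unpublished manuscript*

## Abstract

The FROND framework adds memory to graph neural diffusion through a Caputo derivative of order $\beta$. Its linear model oversmooths algebraically, whereas the memoryless model GRAND oversmooths exponentially. We determine how much this memory can be worth once GRAND is stopped at its best depth. Both models are solved exactly, share a fixed attention matrix, and are scored by squared denoising error in the norm given by the stationary distribution.

For noise that is white in this norm, we prove that the largest factor by which FROND can reduce the error on graphs with at most $N$ nodes is $\Theta(N^{2/5})$. The upper bound is uniform over all orders $0<\beta<1$, depths, signals and attention matrices. Every fixed order attains it on a 3-regular graph. If the attention matrix is reversible, as it is on every tree, no nonincreasing singular memory kernel gains more than a factor $1.286$, whatever the noise covariance. Allowing fractional powers of the Laplacian raises the reversible limit to exactly $2$.

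## 1 Introduction

Continuous graph neural networks (GNNs) propagate node features by a differential equation whose integration time plays the role of depth. GRAND (Chamberlain et al., 2021) uses heat diffusion weighted by attention. FROND (Kang et al., 2024) replaces the time derivative by a Caputo derivative of order $\beta$. For the linear model F-GRAND-l, Kang et al. prove that features approach equilibrium at the rate $\Theta(T^{-\beta})$, while those of GRAND-l approach it exponentially fast. Later work uses more general memory (Zhao et al., 2024), and Kang et al. propose fractional derivatives in space as a further extension.

A slower rate does not by itself give better features, since a memoryless model can also avoid equilibrium by stopping early. We therefore ask by what factor memory can lower the error of the *optimally stopped* memoryless model. We study this question for denoising, where it can be posed without reference to a training algorithm.

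The closest known result concerns the limit $\beta\to0$, in which F-GRAND-l becomes a ridge filter. Ali et al. (2019) show that gradient flow matches the risk of ridge regression within a factor $1.6862$. Their argument diagonalizes a symmetric matrix. Attention matrices need not be reversible, or even normal, and we show that the answer then grows polynomially with the graph. Appendix A discusses earlier work in more detail.

**Main contributions.** All results concern exact linear dynamics with a common attention matrix, under the risk defined in Section 2.3.

- We prove that, under white noise, FROND improves on GRAND by a factor of at most $CN^{2/5}$, with $C$ absolute. The bound extends to general memory kernels with one explicit additive term.
- We construct a two-class problem on which every fixed $\beta\in(0,1)$ gains a factor of order $N^{2/5}$. In a variant, FROND recovers all labels with high probability, while GRAND is asymptotically at chance at every depth.
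- We show that large gains require non-reversibility. For reversible attention, memory gains at most $1.285\ldots$, and this constant is optimal when the depth of GRAND is chosen without knowing the signal or noise. For diffusion that is fractional in both space and time, the largest gain over optimally stopped GRAND is $2$.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants, and a subscript $\beta$ marks dependence on $\beta$. We write $\|\cdot\|_{\rm HS}$ for the Frobenius norm.

### 2.1 Integer-Order Graph Diffusion

An *attention matrix* is an irreducible column-stochastic $N\times N$ matrix $A$, with $N\ge2$. Let $\pi$ be its stationary distribution and let $L=I-A$. At depth $t$, GRAND-l applies the filter
$$P_t=e^{-tL}.$$
We call $A$ *reversible* if $A_{ij}\pi_j=A_{ji}\pi_i$ for all $i,j$.

### 2.2 Diffusion with Memory

A *memory kernel* is a nonincreasing, right-continuous function $k$ on $(0,\infty)$ that is integrable near $0$ and satisfies $k(0+)=\infty$ and $k(\infty)=0$. It defines the dynamics
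$$\frac{d}{dt}\int_0^t k(t-u)\big(\mathbf x(u)-\mathbf x(0)\big)\,du=-L\mathbf x(t).\tag{1}$$
Let $S$ be the driftless subordinator whose jumps larger than $x$ occur at rate $k(x)$. Put $\tau=\inf\{u:S_u>T\}$. By Chen (2017, Theorem 2.3), the solution of (1) is $\mathbf x(T)=F\mathbf x(0)$, where
$$F=\mathbb E P_\tau=f(L),\qquad f(z)=\mathbb Ee^{-z\tau}.\tag{2}$$
Here $0<\tau<\infty$ almost surely. Moreover $\tau$ has all exponential moments, so $f$ is entire. We set
$$\mu=\mathbb E\tau,\qquad \rho=k(T)\mu .$$

F-GRAND-l is the case $k(t)=t^{-\beta}/\Gamma(1-\beta)$ with $0<\beta<1$. Its filter is $F_{\beta,T}=E_\beta(-T^\beta L)$, where $E_\beta(z)=\sum_{j\ge0}z^j/\Gamma(1+\beta j)$. Since $\Gamma\le1$ on $[1,2]$, in this case
$$\mu=\frac{T^\beta}{\Gamma(1+\beta)}\ge T^\beta,\qquad \rho=\frac{1-\beta}{\Gamma(2-\beta)\Gamma(1+\beta)}\ge1-\beta.\tag{3}$$

### 2.3 Denoising Risk

The input is $\mathbf x(0)=\mathbf s+\boldsymbol\xi$, where $\mathbf s$ is a deterministic signal and $\boldsymbol\xi$ is centered noise with finite variance. We use the norm $\|\mathbf x\|^2=\sum_ix_i^2/(N\pi_i)$, in which $P_t$ is a contraction. The *risk* and the *gain* of a filter $F$ are
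$$R(F)=\mathbb E\|F\mathbf x(0)-\mathbf s\|^2=\|(I-F)\mathbf s\|^2+\mathbb E\|F\boldsymbol\xi\|^2,\qquad \operatorname{Gain}(F)=\frac{\inf_{t\ge0}R(P_t)}{R(F)},$$
the latter when $R(F)>0$.

The noise is *white* if its coordinates are uncorrelated with variances $\sigma^2N\pi_i$. For doubly stochastic $A$, the norm is Euclidean and white noise has equal variances. We treat one feature channel. The upper bounds extend to several channels by summation.

## 3 The Gain from Memory

We first treat arbitrary attention and then reversible attention. All proofs are in Appendix B.

### 3.1 Arbitrary Attention

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every attention matrix on $N$ nodes, every signal, and white noise.*

*(a) For all $\beta\in(0,1)$ and $T>0$, there is a depth $t$, depending only on $\beta$, $T$ and $N$, with*
$$R(P_t)\le CN^{2/5}R(F_{\beta,T}).$$

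*(b) For every memory kernel with $k(T)>0$, the depth $t=N^{1/5}\mu$ satisfies*
$$R(P_t)\le C\big(N^{2/5}+\rho^{-2}\big)R(F).$$

**Remark 1.** Lemma 2 shows that $\rho\ge Tk(T)/\int_0^Tk$. Hence $\rho\ge1-\beta_0$ for every nonnegative mixture of Caputo kernels of orders at most $\beta_0<1$. Such distributed-order models therefore cannot improve the exponent $2/5$.

### 3.2 A Graph on Which the Bound Is Attained

Let $N=2n$ with $n\ge3$, and take the prism graph on $\mathbb Z_n\times\{\pm1\}$. For $0<\gamma\le1/2$, let $A_\gamma$ describe the walk
$$(i,a)\longmapsto\begin{cases}(i+1,a)&\text{with probability }\tfrac34(1-\gamma),\\ (i-1,a)&\text{with probability }\tfrac14(1-\gamma),\\ (i,-a)&\text{with probability }\gamma.\end{cases}$$
This matrix is doubly stochastic. The two cycles are the two classes, with labels $\chi(i,a)=a$. In this subsection the noise consists of independent standard Gaussians.

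**Theorem 2.** *Fix $\beta\in(0,1)$. Take $\gamma=n^{-3/2}$, $\mathbf s=\chi$ and $T^\beta=n$. Then*
$$R(F_{\beta,T})\le C_\beta,\qquad \inf_{t\ge0}R(P_t)\ge cN^{2/5}.$$

Together, Theorems 1 and 2 show that the largest gain of F-GRAND-l under white noise, over graphs with at most $N$ nodes, is $\Theta(N^{2/5})$. The same graph also separates the two models as classifiers.

**Corollary 1.** *Fix $\beta\in(0,1)$. Take $\gamma=1/n$, $\mathbf s=n^{-2/5}\chi$ and $T^\beta=n$, and label each node by the sign of its output. F-GRAND-l labels all nodes correctly with probability at least $1-N\exp(-c_\beta N^{1/5})$. At every depth, GRAND-l labels any given node correctly with probability at most $\frac12+CN^{-3/20}$.*

**Remark 2.** On a biased cycle, $P_t$ moves features a distance of order $t$ but averages only about $\sqrt t$ of them. Memory randomizes the depth, so the averaging window becomes as long as the distance traveled. Theorem 1 shows that no other attention matrix offers FROND an advantage of larger order.

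### 3.3 Reversible Attention

For $0<a\le1$, define
$$g_1(a)=\sup_{x\ge0}(1+x)e^{-ax}=\frac{e^{a-1}}a,\qquad g_2(a)=\sup_{x>0}\frac{(1+x)(1-e^{-ax})}{x}.$$
Both functions are continuous. The first decreases strictly from $\infty$ to $1$. The second is nondecreasing and exceeds $1$. Hence they agree at a unique point $a_*$, and we call their common value $\kappa$. Numerically, $a_*\approx0.579$ and $\kappa^2=1.285\ldots$.

**Theorem 3.** *For every memory kernel and every $T>0$, there is a depth $t$ such that*
$$R(P_t)\le\kappa^2R(F)$$
*for all reversible attention matrices, all signals and all noise covariances. No smaller constant has this property, even for Caputo kernels on four nodes. If $t$ may depend on the whole instance, the best constant lies between $1.179$ and $\kappa^2$.*

**Remark 3.** Every attention matrix supported on a tree is reversible. Kang et al. report some of their largest accuracy improvements on tree-structured data. Those experiments train a discretized classifier, so Theorem 3 does not contradict them. It does rule out a large denoising advantage of the exact linear dynamics on a tree.

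Finally, consider diffusion that is also fractional in space, with filter $E_\beta(-T^\beta L^\alpha)$ for $0<\alpha\le1$. The function $\lambda\mapsto E_\beta(-T^\beta\lambda^\alpha)$ is completely monotone and equals $1$ at $0$. By Bernstein's theorem, this filter is again an average of the matrices $P_t$.

**Theorem 4.** *Let $A$ be reversible, and let $F=\mathbb EP_\tau$ for an arbitrary finite random time $\tau\ge0$. Then $\inf_tR(P_t)\le2R(F)$ for every signal and noise covariance. For each fixed $\beta\in(0,1)$, the supremum of the gain of $E_\beta(-T^\beta L^\alpha)$ over $\alpha$, $T$ and such instances equals $2$.*

## 4 Conclusion

Once depth is tuned, the denoising value of memory in linear graph diffusion depends on reversibility. With reversible attention, memory removes less than $23\%$ of the squared error. With non-reversible attention and white noise, FROND can divide the error by a factor of order $N^{2/5}$, and no choice of order in $(0,1)$ or of depth does better.

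## Appendix A: Related Work

**Fractional diffusion on graphs.** The representation (2) is due to Baeumer and Meerschaert (2001) for Caputo kernels, and we use the general form of Chen (2017). Deniskin and Estrada (2026) study its consequences for transport on undirected graphs. The rate theorem of Kang et al. (2024) concerns $T\to\infty$. Keriven (2022) shows that a finite amount of memoryless smoothing can help learning. We are not aware of an earlier bound on the gain of fractional over optimally stopped graph diffusion.

**Risk comparisons.** Besides the factor $1.6862$, Ali et al. (2019) prove the factor $1.2147$ for optimally tuned Bayes risk under a spherical prior. Wu et al. (2025) compare gradient descent with ridge under random design. Dhillon et al. (2013) compare spectral truncation with ridge within a factor $4$. All of these results involve symmetric operators. Our proof of Theorem 3 follows Ali et al. in comparing bias and variance at each eigenvalue. For ridge alone, the improvement to $\kappa^2$ is a recalibration of their argument. The new point is that the same constant serves every memory kernel.

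**Non-reversible chains.** It is well known that a randomized stopping time speeds up mixing on a biased cycle (Levin and Peres, 2017), and Theorem 2 builds on this effect. Dmitriev and Dynkin (1946) and Kellogg and Stephens (1978) confine the spectrum of a Markov generator to a sector. Baumann and Linnhoff-Popien (2026) constrain several eigenvalue angles at once. Lemma 3 is a counterpart for the quadratic form, which we need because eigenvalues do not control a non-normal semigroup. The polynomial in its proof appears in Murasugi and Stoimenow (2003). That polynomials with nonnegative coefficients have few zeros near the positive axis goes back to Obrechkoff (1923).

## Appendix B: Proofs of Results

We conjugate by $\operatorname{diag}(N\pi)^{-1/2}$ and keep the same letters. The norm becomes Euclidean, $A$ remains nonnegative and irreducible, and $v=\sqrt\pi$ satisfies $Lv=L^\top v=0$. Reversibility now means $L=L^\top$. For white noise, $\mathbb E\|F\boldsymbol\xi\|^2=\sigma^2\|F\|_{\rm HS}^2$.

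By the Perron–Frobenius theorem, $H=(L+L^\top)/2$ is positive semidefinite with kernel $\mathbb Rv$. Since $\frac d{du}\|P_ux\|^2=-2\|H^{1/2}P_ux\|^2$, each $P_u$ is a contraction and
$$\int_0^\infty\|H^{1/2}P_ux\|^2\,du\le\tfrac12\|x\|^2.\tag{4}$$
The entries of $P_u=e^{-u}e^{uA}$ are nonnegative.

We use four published facts.

**(F1)** (Crouzeix and Palencia, 2017.) If $g$ is holomorphic near the numerical range $\mathcal W$ of a matrix $X$, then $\|g(X)\|\le(1+\sqrt2)\sup_{\mathcal W}|g|$.

**(F2)** (Kanter, 1975.) For the Caputo kernel, $\tau$ has the law of $T^\beta Y$, where
$$Y=\frac{Z^{\varepsilon}\sin\Phi}{(\sin\beta\Phi)^\beta(\sin\varepsilon\Phi)^{\varepsilon}},\qquad \varepsilon=1-\beta .$$
Here $Z$ is standard exponential, and $\Phi$ is independent of $Z$ and uniform on $(0,\pi)$. In particular, $E_\beta(-x)=\mathbb Ee^{-xY}\to1/(1+x)$ as $\beta\to0$, for each $x\ge0$.

**(F3)** (Gorenflo et al., 2002.) For $w\neq0$ with $|\arg w|<\pi\beta$,
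$$E_\beta(w)=\frac{e^{w^{1/\beta}}}\beta-\frac{w\sin\pi\beta}{\pi\beta}\int_0^\infty\frac{e^{-r^{1/\beta}}\,dr}{(r-we^{i\pi\beta})(r-we^{-i\pi\beta})}.$$

**(F4)** (Podlubny, 1999, Theorem 1.6.) For $\operatorname{Re}z\ge0$, we have $|E_\beta(-z)|\le C_\beta/(1+|z|)$.

### B.1 Two Properties of Memory Filters

The first lemma reflects the ageing property of first-passage times (Esary et al., 1973). We give a direct proof.

**Lemma 1.** *For every memory kernel, the function $\lambda\mapsto\dfrac{1-f(\lambda)}{\lambda f(\lambda)}$ is nondecreasing on $(0,\infty)$. In particular, $f(\lambda)\le1/(1+\mu\lambda)$.*

*Proof.* Let $Z_\lambda$ be exponential with rate $\lambda$ and independent of $S$. Then $1-f(\lambda)=\mathbb P(S_{Z_\lambda}\le T)$.

Let $\lambda=p\lambda'$ with $0<p<1$, and put $q=1-f(\lambda')$. The variable $Z_\lambda$ has the law of a sum of a geometric number, with parameter $p$, of independent copies of $Z_{\lambda'}$. Hence $S_{Z_\lambda}$ has the law of the corresponding sum of copies of $S_{Z_{\lambda'}}$. If this sum is at most $T$, so is each term. Therefore
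$$1-f(\lambda)\le\sum_{j\ge1}p(1-p)^{j-1}q^j=\frac{pq}{1-(1-p)q}.$$
This rearranges to $(1-f(\lambda))/f(\lambda)\le pq/(1-q)$, which is the stated monotonicity. The function tends to $\mu$ as $\lambda\to0$, which gives the second claim. ∎

**Lemma 2.** *If $k(T)>0$, then for all $z\ne0$ with $\operatorname{Re}z\ge0$,*
$$\frac1{|1-f(z)|}\le\frac1\rho+\frac1{\mu|z|}.$$
*Moreover, $\rho\ge Tk(T)/\int_0^Tk$.*

*Proof.* Let $\Omega$ be the event that the jump of $S$ at time $\tau$ exceeds $T$. The compensation formula for Poisson point processes (Bertoin, 1996) gives
$$\mathbb E[e^{-z\tau};\Omega]=\mathbb E\sum_u e^{-zu}\mathbf 1\{S_{u-}\le T,\ \Delta S_u>T\}=k(T)\int_0^\infty e^{-zu}\,\mathbb P(\tau>u)\,du.$$
At $z=0$, this says that $\mathbb P(\Omega)=\rho$. For $z\ne0$, the right side equals $k(T)(1-f(z))/z$. Thus
$$1-|1-f(z)|\le|f(z)|\le1-\rho+k(T)\frac{|1-f(z)|}{|z|},$$
which rearranges to the first claim.

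For the second claim, $S_\tau\ge T$ implies $\sum_{u\le\tau}\min(\Delta S_u,T)\ge T$. By the compensation formula, this sum has mean $\mu\int_0^Tk$. ∎

### B.2 Few Directions Are Strongly Non-Reversible

The subspace $v^\perp$ is invariant under $L$ and $L^\top$. On it, define
$$M=H^{-1/2}LH^{-1/2}=I+K,$$
where $K$ is real and skew-symmetric, with eigenvalues $iy_1,\dots,iy_{N-1}$. Set $Mv=0$, so that $L=H^{1/2}MH^{1/2}$ on $\mathbb R^N$.

**Lemma 3.** *For every $b>0$, at most $2eN/b$ indices $j$ satisfy $|y_j|\ge b$. Consequently:*

*(i) for $b\ge2$, at most $11N/b$ singular values of $M$ exceed $b$;*

*(ii) the numerical range of $L$ lies in the sector $\{z:\operatorname{Re}z\ge|z|/(7N)\}$.*

*Proof.* The matrix $Q=\operatorname{diag}(v)L\operatorname{diag}(v)$ has nonpositive off-diagonal entries, and its row and column sums vanish. Let $p(z)$ be the determinant of $Q+zQ^\top$ with its last row and column deleted. By the directed matrix-tree theorem, $p(z)$ is a sum over rooted spanning trees of products of the weights $-Q_{ij}-zQ_{ji}$. Hence $p$ has nonnegative coefficients and degree less than $N$.

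The vectors $H^{1/2}(v_ie_i)$, $i<N$, form a basis of $v^\perp$. The minor defining $p(z)$ is the determinant of the bilinear form of $M+zM^\top$ in this basis. So $p(z)$ is a positive multiple of
$$\prod_j\big(1+iy_j+z(1-iy_j)\big).$$
If $y_j\ne0$, the $j$th factor vanishes at $z=e^{w_j}$, where $w_j=-2i\arctan(1/y_j)$. Note that $|w_j|\le2/|y_j|$.

Consider the entire function $g(w)=p(e^w)/p(1)$. It satisfies $g(0)=1$, and the signs of the coefficients give $|g(w)|\le e^{N|w|}$. By Jensen's formula on the circle of radius $er$, it has at most $eNr$ zeros in $|w|\le r$, counted with multiplicity. Taking $r=2/b$ proves the first claim.

The nonzero singular values of $M$ are $(1+y_j^2)^{1/2}$. If such a value exceeds $b\ge2$, then $|y_j|\ge b/2$. Since $4e<11$, this proves (i).

The first claim also gives $\|K\|\le2eN$. For complex $x$ and $x'=H^{1/2}x$, we have $x^*Lx=\|x'\|^2+x'^*Kx'$, and the last term is purely imaginary. Since $1+2eN\le7N$, this proves (ii). ∎

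### B.3 Comparing Variances

The next proposition is the main step toward Theorem 1. Its idea is as follows. A direction that survives until time $t$ dissipates little energy. By Lemma 3, most such directions also move slowly, so they survive an average over a short time window. Since all matrix entries are nonnegative, the Frobenius norm of some short average is controlled by that of $F$.

**Proposition 1.** *Let $F=\mathbb EP_\tau$ for any finite random time $\tau\ge0$. Suppose that an interval $J\subset[0,\theta]$ of length $w>0$ satisfies $\mathbb P(\tau\in J)\ge1/2$. Then for all $t>0$,*
$$\|P_t\|_{\rm HS}^2\le C\|F\|_{\rm HS}^2\Big(1+\sqrt{Nw/t}+N(\theta/t)^7\Big).$$

*Proof.* Write $V(t)=\|P_t\|_{\rm HS}^2$ and $V_F=\|F\|_{\rm HS}^2$. The function $V$ is nonincreasing and at most $N$. Also $V_F\ge1$, because $Fv=v$. The claim is therefore trivial for $t<2\theta$, and we assume $t\ge2\theta$.

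*Step 1: a short average.* Fix an integer $m\ge16$, and partition $J$ into intervals $J_1,\dots,J_m$ of length $h=w/m$. Let $p_j=\mathbb P(\tau\in J_j)$. When $p_j>0$, let $F_j=\mathbb E[P_\tau\mid\tau\in J_j]$.

These matrices are nonnegative, and $F\ge\sum_jp_jF_j$ entrywise. Hence
$$V_F\ge\sum_jp_j^2\|F_j\|_{\rm HS}^2.$$
By Cauchy–Schwarz, $\sum_jp_j^2\ge1/(4m)$. So some $j$ has $\|F_j\|_{\rm HS}^2\le4mV_F$.

Write $F_j=P_aU$, where $a\le\theta$ is the left endpoint of $J_j$ and $U=\mathbb EP_{\tau'}$ for a random time $\tau'\in[0,h]$. Then
$$\|UP_u\|_{\rm HS}^2\le4mV_F\qquad\text{for all }u\ge\theta.\tag{5}$$
Furthermore,
$$I-U=hLB,\qquad B=\frac1h\,\mathbb E\int_0^{\tau'}P_u\,du.$$
The matrix $B$ is a contraction and commutes with every $P_u$.

*Step 2: counting surviving directions.* Let $d(t)$ be the number of singular values of $P_t$ that are at least $1/2$. Let $\mathcal E$ be the span of the corresponding right singular vectors. On $\mathcal E$, consider the quadratic forms
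$$q_u(x)=\|H^{1/2}P_ux\|^2+\|H^{1/2}P_uBx\|^2.$$
By (4), $\int_0^\infty\operatorname{tr}q_u\,du\le d(t)$. Fix $u\in[t/2,t]$ with $\operatorname{tr}q_u\le2d(t)/t$. At most half of the eigenvalues of $q_u$ exceed $4/t$. Hence $q_u(x)\le4\|x\|^2/t$ on a subspace $\mathcal E_1\subset\mathcal E$ of dimension at least $d(t)/2$.

Put $b=t/(16h)$. Then $b\ge2$, because $m\ge16$ and $t\ge2w$. Let $\mathcal E_2$ consist of those $x\in\mathcal E_1$ for which $H^{1/2}P_uBx$ is orthogonal to every right singular vector of $M$ with singular value above $b$. By Lemma 3(i),
$$\dim\mathcal E_2\ge\frac{d(t)}2-\frac{11N}b.\tag{6}$$

Take a unit vector $x\in\mathcal E_2$ and set $y=P_ux$. Since $u\le t$, we have $1/2\le\|y\|\le1$. Moreover,
$$\langle y,(I-U)y\rangle=h\big\langle H^{1/2}y,\;MH^{1/2}By\big\rangle\le\frac{hb}2\,q_u(x)\le\frac{2hb}t=\frac18.$$
Consequently $\|UP_ux\|\ge\langle y,Uy\rangle\ge\frac14-\frac18=\frac18$. Summing over an orthonormal basis of $\mathcal E_2$ and using (5) gives $\dim\mathcal E_2\le256mV_F$. With (6), we obtain
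$$d(t)\le512\,mV_F+\frac{352\,Nw}{mt}.$$
Choosing $m=16+\lceil\sqrt{Nw/t}\rceil$ yields
$$d(t)\le CV_F\big(1+\sqrt{Nw/t}\big)\qquad\text{for all }t\ge2\theta.\tag{7}$$

*Step 3: the small singular values.* Let $\sigma_i\le1$ be the singular values of $P_t$. Hölder's inequality for Schatten norms gives
$$V(16t)=\|P_t^{16}\|_{\rm HS}^2\le\sum_i\sigma_i^{32}\le d(t)+2^{-30}V(t).$$
Iterate this along $t_j=2\cdot16^j\theta$ and apply (7):
$$V(t_j)\le CV_F\sum_{i=1}^j2^{-30(i-1)}\Big(1+4^i\sqrt{Nw/t_j}\Big)+2^{-30j}N.$$
The sum is at most $C(1+\sqrt{Nw/t_j})$. Finally, choose $j$ with $t_j\le t<16t_j$. Then $V(t)\le V(t_j)$ and $2^{-30j}\le16^{-7j}\le(32\theta/t)^7$. ∎

### B.4 Proof of Theorem 1

**Part (b).** By Markov's inequality, $\mathbb P(\tau\le2\mu)\ge1/2$. Proposition 1, with $w=\theta=2\mu$ and $t=N^{1/5}\mu$, gives
$$\|P_t\|_{\rm HS}^2\le CN^{2/5}\|F\|_{\rm HS}^2.$$

For the bias, let $g(z)=(1-e^{-tz})/(1-f(z))$. Its singularity at $0$ is removable, and by Lemma 2 it is holomorphic near the closed right half-plane. There $|1-e^{-tz}|\le\min(2,t|z|)$, so Lemma 2 gives $|g|\le2/\rho+t/\mu$. Since $I-P_t=g(L)(I-F)$, fact (F1) yields
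$$\|(I-P_t)\mathbf s\|\le C\big(\rho^{-1}+N^{1/5}\big)\|(I-F)\mathbf s\|.$$
Adding squared bias and variance proves (b).

**Part (a).** For $\beta\le3/4$, use (b) and (3). Assume from now on that $\varepsilon=1-\beta<1/4$. In this range the bias comparison loses a logarithmic factor. We recover it from the variance, because $\tau$ is concentrated.

With $Y$ as in (F2), write
$$\varphi(z)=E_\beta(-z)=\mathbb Ee^{-zY},\qquad \eta=\mathbb E|Y-1|,\qquad \delta=\max(\varepsilon,1/N),\qquad \Lambda=\log(1/\delta).$$
Note that $\log2\le\Lambda=\min(\log(1/\varepsilon),\log N)$.

*Step 1: concentration.* By concavity, $\sin a\Phi\ge a\sin\Phi$ for $0<a<1$. Hence $Y\le Y':=\beta^{-\beta}\varepsilon^{-\varepsilon}Z^\varepsilon$. Since $\mathbb EY\ge1$ by (3),
$$\eta\le\mathbb E(Y'-Y)+\mathbb E|Y'-1|\le2\,\mathbb E|Y'-1|.$$
We have $\beta^{-\beta}\varepsilon^{-\varepsilon}=1+O(\varepsilon\log(1/\varepsilon))$ and $\mathbb E|Z^\varepsilon-1|=O(\varepsilon)$. Thus $\eta\le C\varepsilon\log(1/\varepsilon)$. As $\varepsilon\le\delta\le1/2$, it follows that
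$$\eta\le C\delta\Lambda\qquad\text{and}\qquad\eta\Lambda\le C.\tag{8}$$

*Step 2: a lower bound for $|1-\varphi|$.* Lemma 2 and (3), applied with $T=1$, give
$$|1-\varphi(z)|\ge\tfrac12\min(\varepsilon,|z|)\qquad(\operatorname{Re}z\ge0).\tag{9}$$
We improve this on the imaginary axis. Apply (F3) at $w=-i\omega$, with $\omega$ real and $|\omega|\ge1$. The denominator of the integrand has modulus at least $\omega^2\cos^2\pi\beta\ge\omega^2/2$. Its numerator has integral $\Gamma(1+\beta)\le1$. Also,
$$\operatorname{Re}w^{1/\beta}=-|\omega|^{1/\beta}\sin\frac{\pi\varepsilon}{2\beta}\le-\varepsilon|\omega|.$$
Therefore
$$|\varphi(i\omega)|\le\frac{e^{-\varepsilon|\omega|}}\beta+\frac{2\varepsilon}{\beta|\omega|}\le e^{-\varepsilon|\omega|}+4\varepsilon.$$
Combining this with (9),
$$\tfrac12\min(1,\varepsilon|\omega|)\le1-e^{-\varepsilon|\omega|}\le|1-\varphi(i\omega)|+4\varepsilon\le9\,|1-\varphi(i\omega)|.$$
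For $|\omega|<1$, the inequality between the two outer terms follows directly from (9).

Now consider the function
$$z\longmapsto\frac{\varepsilon z}{(1+\varepsilon z)(1-\varphi(z))}.$$
By (9), it is holomorphic and bounded on the closed right half-plane. On the imaginary axis its modulus is at most $18$. The Phragmén–Lindelöf principle extends this bound to the half-plane, so there
$$|1-\varphi(z)|\ge\tfrac1{36}\min(1,\varepsilon|z|).$$
In addition, Lemma 1 gives $|1-\varphi(z)|\ge1-\varphi(\operatorname{Re}z)\ge\operatorname{Re}z/(1+\operatorname{Re}z)$. On the sector of Lemma 3(ii), these two bounds yield
$$|1-\varphi(z)|\ge c\min(1,\delta|z|).\tag{10}$$

*Step 3: bias.* On that sector, $|\varphi(z)-e^{-z}|\le\min(2,\eta|z|)$. By (8) and (10),
$$|1-e^{-z}|\le C\Lambda\,|1-\varphi(z)|.$$
Applying (F1) to the matrix $T^\beta L$ gives
$$\|(I-P_{T^\beta})\mathbf s\|\le C\Lambda\,\|(I-F_{\beta,T})\mathbf s\|.$$
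Let $r=\lceil N^{1/5}/\Lambda\rceil$ and $t=rT^\beta$. By telescoping, and since $\Lambda\le\log N$,
$$\|(I-P_t)\mathbf s\|\le r\,\|(I-P_{T^\beta})\mathbf s\|\le CN^{1/5}\|(I-F_{\beta,T})\mathbf s\|.$$

*Step 4: variance.* With probability at least $1/2$, we have $|Y-1|\le2\eta$. So Proposition 1 applies with $w\le4\eta T^\beta$ and $\theta=(1+2\eta)T^\beta\le CT^\beta$. It gives
$$\frac{\|P_t\|_{\rm HS}^2}{\|F_{\beta,T}\|_{\rm HS}^2}\le C\Big(1+N^{2/5}\sqrt{\eta\Lambda}+\Lambda^7N^{-2/5}\Big)\le CN^{2/5},$$
by (8) and $\Lambda\le\log N$. Steps 3 and 4 together prove (a). ∎

### B.5 Proof of Theorem 2

The matrix $A_\gamma$ is a convolution on $\mathbb Z_n\times\mathbb Z_2$, so it is normal. The eigenvalues of $L$ are $(1-\gamma)\zeta_j$ and $(1-\gamma)\zeta_j+2\gamma$, where
$$\zeta_j=1-\cos\frac{2\pi j}n-\frac i2\sin\frac{2\pi j}n,\qquad -\frac n2<j\le\frac n2 .$$
Also $L\chi=2\gamma\chi$.

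We have $|\zeta_j|\ge|\sin(\pi j/n)|\ge2|j|/n$. So both eigenvalues with index $j$ have modulus at least $|j|/n$. For $T^\beta=n$, fact (F4) gives
$$\|F_{\beta,T}\|_{\rm HS}^2\le C_\beta\sum_j(1+|j|)^{-2}\le C_\beta.\tag{11}$$
On the other hand, $\operatorname{Re}\zeta_j\le2\pi^2j^2/n^2$. Keeping only the indices $0\le j\le n/(4\sqrt{1+t})$, we obtain
$$\|P_t\|_{\rm HS}^2\ge\sum_je^{-4\pi^2tj^2/n^2}\ge\frac{cn}{\sqrt{1+t}}.\tag{12}$$
Both bounds hold for all $0<\gamma\le1/2$.

Now let $\gamma=n^{-3/2}$ and $\mathbf s=\chi$. Since $1-E_\beta(-x)\le x/\Gamma(1+\beta)$, the squared bias of FROND satisfies
$$2n\big(1-E_\beta(-2n^{-1/2})\big)^2\le C.$$
With (11), this gives $R(F_{\beta,T})\le C_\beta$.

If $t\le n^{6/5}$, then (12) gives $R(P_t)\ge cn^{2/5}$. If $t\ge n^{6/5}$, the squared bias of $P_t$ is at least
$$2n\big(1-e^{-2n^{-3/10}}\big)^2\ge cn^{2/5}.\qquad∎$$

### B.6 Proof of Corollary 1

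All rows of a convolution matrix have the same norm. By (11), the FROND output at node $i$ is Gaussian with mean $n^{-2/5}E_\beta(-2)\chi_i$ and variance at most $C_\beta/n$. Since $E_\beta(-2)>0$, the Gaussian tail bound and a union bound give the first claim.

By (12), the GRAND output at node $i$ is Gaussian with mean $n^{-2/5}e^{-2t/n}\chi_i$ and variance at least $c(1+t)^{-1/2}$. The ratio of its absolute mean to its standard deviation is at most
$$Cn^{-2/5}(1+t)^{1/4}e^{-2t/n}\le Cn^{-3/20}.$$
This gives the second claim. ∎

### B.7 Proof of Theorem 3

**Upper bound.** Since $L$ is symmetric, both terms of the risk decompose over an orthonormal eigenbasis, for any noise covariance. It suffices to find $t\ge0$ such that
$$e^{-t\lambda}\le\kappa f(\lambda)\quad\text{and}\quad1-e^{-t\lambda}\le\kappa(1-f(\lambda))\qquad\text{for all }\lambda>0.$$
These two conditions say that $\ell(\lambda)\le t\lambda\le u(\lambda)$, where
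$$\ell=-\log(\kappa f),\qquad u=-\log\big[(1-\kappa(1-f))_+\big]\in(0,\infty].$$
Put $x(\lambda)=1/f(\lambda)-1$. The definition of $\kappa$ and the inequality $\kappa\ge1$ give, respectively,
$$\ell\le a_*x\le u\qquad\text{and}\qquad\ell\le-\log f\le u.$$
By Lemma 1, $x(\lambda)/\lambda$ is nondecreasing. Since $\log f$ is convex and vanishes at $0$, the function $-\log f(\lambda)/\lambda$ is nonincreasing. Thus for $\lambda\le\lambda'$,
$$\frac{\ell(\lambda)}\lambda\le\frac{a_*x(\lambda)}\lambda\le\frac{a_*x(\lambda')}{\lambda'}\le\frac{u(\lambda')}{\lambda'},$$
and for $\lambda\ge\lambda'$,
$$\frac{\ell(\lambda)}\lambda\le\frac{-\log f(\lambda)}\lambda\le\frac{-\log f(\lambda')}{\lambda'}\le\frac{u(\lambda')}{\lambda'}.$$
Hence $t=\inf_{\lambda'>0}u(\lambda')/\lambda'$ satisfies all the conditions. It is finite because $f(\lambda')\to1$ as $\lambda'\to0$.

**Optimality.** Give the edges of a 4-cycle the alternating weights $p$ and $1-p$. The eigenvalues of $L$ are then $0$, $2p$, $2-2p$ and $2$. Let $x_1,x_2>0$ attain the suprema defining $g_1(a_*)$ and $g_2(a_*)$. Choose
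$$p=\frac{x_1}{x_1+x_2},\qquad T^\beta=\frac{x_1+x_2}2,$$
so that $x_1$ and $x_2$ are eigenvalues of $T^\beta L$.

If $t\le a_*T^\beta$, take zero signal and noise along the eigenvector for $x_1$. Otherwise, take zero noise and a signal along the eigenvector for $x_2$. In either case,
$$\frac{R(P_t)}{R(F_{\beta,T})}\ge\min\left\{\frac{e^{-a_*x_1}}{E_\beta(-x_1)},\ \frac{1-e^{-a_*x_2}}{1-E_\beta(-x_2)}\right\}^2.$$
By (F2), the right side tends to $\kappa^2$ as $\beta\to0$.

**Instance-dependent depth.** Take $p=1/2$ and $T^\beta=2$. Let the signal be a unit eigenvector for the eigenvalue $2$. Let the noise be a scalar of variance $7/4$ times a unit eigenvector for the eigenvalue $1$. With $y=e^{-2t}$,
$$R(P_t)=(1-y)^2+\tfrac74y\ge\tfrac{63}{64}.$$
As $\beta\to0$, we have $R(F_{\beta,T})\to\frac{16}{25}+\frac7{36}=\frac{751}{900}$. The ratio of these two values exceeds $1.179$. ∎

### B.8 Proof of Theorem 4

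Let $\psi(p)=4\min(p,1-p)$, which is a probability density on $(0,1)$. If $y\ge0$ is nonincreasing on $(0,1)$, then
$$\Big(\int_0^1y\Big)^2=2\int_0^1y(p)\int_0^py(p')\,dp'\,dp\ \ge\ 2\int_0^1p\,y(p)^2\,dp\ \ge\ \frac12\int_0^1y^2\psi.$$
Since $\psi$ is symmetric about $1/2$, the inequality between the outer terms also holds for nondecreasing $y\ge0$.

Let $q$ be the quantile function of $\tau$. For each eigenvalue $\lambda$ of $L$, apply this inequality to $y(p)=e^{-\lambda q(p)}$ and to $1-y(p)$. Weight the two results by the noise variance and the squared signal in that eigendirection, and sum. This gives
$$\int_0^1R(P_{q(p)})\,\psi(p)\,dp\le2R(F),$$
which proves the upper bound.

For sharpness, use the weighted 4-cycle of Section B.7. Take a unit signal at the eigenvalue $2$, and noise of variance $1$ along a unit eigenvector for $2p$. Then
$$\inf_tR(P_t)=\inf_t\big[(1-e^{-2t})^2+e^{-4pt}\big]\longrightarrow1\qquad\text{as }p\to0.$$
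Choose $T$ with $E_\beta(-T^\beta)=1/2$. For fixed $p$, the filter $E_\beta(-T^\beta\lambda^\alpha)$ tends to $1/2$ at both eigenvalues as $\alpha\to0$. Its risk therefore tends to $1/2$. Letting first $\alpha\to0$ and then $p\to0$, the gain tends to $2$. ∎

## Limitations

We analyze exact linear dynamics with one attention matrix shared by both models. Time-varying attention, learned encoders and decoders, and discretization error are outside our scope. In particular, a GRAND model that learns a different attention matrix may do better on the example of Section 3.2. Theorem 1 requires noise that is white in the stationary norm.

Two questions remain open. We do not know whether the term $\rho^{-2}$ in Theorem 1(b) can be removed for all kernels, as it can for Caputo kernels. For reversible attention and instance-dependent depth, we have located the best constant only within $[1.179,\,1.286]$.
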